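# On the Capacity of the Fast Fading Dirt Channel Beyond Narrow Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

The "Writing onto Fast Fading Dirt" (WFFD) channel is a dirty paper channel whose Gaussian state, available at the transmitter, is scaled by an i.i.d. fading available at the receiver. Rini and Shamai approximate its capacity when the fading falls in a narrow interval with probability $Q\ge 1/2$, and they leave Gaussian, Rayleigh and uniform fading open. For fading of finite variance, we determine capacity to within a constant gap for every $Q\in[0,1]$, provided that the remaining mass has a density of finite entropy. The gap depends only on the divergence of this density from a Gaussian centered on the interval. The capacity formula contains a new term, $\log\min\{1/Q,\log(2+z)\}$, where $z$ is the smaller of the transmit power and the residual interference power. For $Q\ge1/2$ we give a formula accurate to $2$ bits with no condition on the remaining mass, and we show that such a statement fails below $1/2$. Finally, for any fixed fading density of finite entropy, we give inner and outer bounds that differ by less than $0.265$ bits in the limit of large transmit and state powers.

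## Introduction

Costa's "Writing on Dirty Paper" result [1] shows that additive interference known to the transmitter costs no rate. The pre-coder, however, must know the gain with which the interference reaches the receiver. The WFFD channel isolates this requirement: the transmitter has the interfering sequence, and only the receiver has its time-varying gain. A base station that obtains an interferer's codeword over the backhaul, with no feedback on the interfering link, is in this position.

### Related Results

The WFFD channel is a Gel'fand-Pinsker (GP) channel [2], so its capacity is the value of a non-convex optimization. Rini and Shamai [3] approximate this value when one fading realization, or one narrow interval, has probability at least one half. They also treat certain exponentially spread distributions. They leave open the usual continuous distributions and the behavior of capacity for strong interference.

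Gaussian signaling for this model is studied in [4]. Khina and Erez [5] show that randomized scaling improves lattice pre-coding under an unknown gain. Outer bounds for compound versions of the model, obtained by comparing finitely many outputs, appear in [6], [7].

For the broadcast channel, Davoodi and Jafar [8] show that the degrees of freedom collapse when the unknown gains have bounded densities. With finitely many generic gains, real interference alignment prevents this collapse [9], [10].

### Contributions

Throughout, the state is white Gaussian and the fading has finite variance.

• **Sec. III – Concentrated and discrete fading distributions.** When a narrow interval has probability at least $1/2$, one formula gives capacity to within $\pm2$ bits for every fading distribution. This removes the distribution-dependent gap of [3, Th. III.3] and corrects [3, Th. IV.2]. When all masses are at most $1/2$, we find the pre-log for almost every finite support.

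• **Sec. IV – Fading distributions with a continuous part.** The main result, Th. IV.3, allows the narrow interval any probability $Q\in[0,1]$ when the remaining mass has a density of finite entropy. Its gap is uniform in $Q$ and in both powers. The case $Q=0$ covers Gaussian, Rayleigh and uniform fading. For a fixed density of finite entropy, Th. IV.4 reduces the gap to $0.265$ bits at high powers.

The main new tool is Lem. IV.1. It shows that adding a dependent variable with a random gain lowers the entropy by at most the *logarithm* of the mutual information, up to a constant. The matching inner bound pre-codes each binary digit of the state against a different gain.

### Paper Organization

Sec. I gives the model and two general lemmas, and Sec. II collects earlier results. Secs. III and IV contain the theorems, and Sec. V concludes. The longer proofs are in the appendices.

## I. Channel Model

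The channel output is
$$Y^N=X^N+cA^N\circ S^N+Z^N, \tag{1}$$
where $\circ$ is the element-wise product and $c>0$. The sequences $S^N,Z^N$ are i.i.d. $\mathcal N(0,1)$, the sequence $A^N$ is i.i.d. $P_A$ with $\mathbb EA^2<\infty$, and the three are independent. The encoder knows $S^N$ and has power $P>0$. The decoder knows $A^N$.

Information is measured in bits and $\log=\log_2$. We write $\mathrm{KL}$ for relative entropy, $\varphi$ for the standard normal density, and $C_0=\frac12\log(1+P)$.

A *strategy* is a variable $U$ with $I(U;S)<\infty$ and an input $X=x(U,S)$ with $\mathbb EX^2\le P$, where $(U,S)$ is independent of $(A,Z)$. With $Y_a=X+caS+Z$, the GP formula [2], [3, Sec. I] reads
$$\mathcal C=\sup\ \mathbb E\,r(A),\qquad r(a)=I(U;Y_a)-I(U;S), \tag{2}$$
the supremum being over strategies. A strategy with $U$ independent of $S$ needs only causal state knowledge. Since $r(a)\le I(U;Y_a|S)\le C_0$, the *loss* $\lambda(a)=C_0-r(a)$ is non-negative.

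**Definition 1. Mismatch and baseline rate.** Given a reference gain $m\in\mathbb R$, let
$$\tau=\frac{P}{P+c^2m^2},\qquad \tilde c=c\sqrt\tau,\qquad T=\tilde c\,(A-m),$$
$$R_m=\tfrac12\,\mathbb E\log\Big(1+\frac{P}{1+T^2}\Big).$$

**Definition 2. Narrow and spread parts.** The *narrow interval* is $\{a:|a-m|\le1/\tilde c\}$. It contains $[m-1/c,m+1/c]$. A *decomposition* of the fading is a representation
$$P_A=Q\,P_{\rm n}+(1-Q)\,P_{\rm s},\qquad 0\le Q\le1, \tag{3}$$
where the law $P_{\rm n}$ is supported in the narrow interval and the law $P_{\rm s}$ is arbitrary. The corresponding expectations are $\mathbb E_{\rm n}$ and $\mathbb E_{\rm s}$, and $1/Q=\infty$ when $Q=0$.

Once $m$ is fixed, we also index $Y$, $r$ and $\lambda$ by $t=\tilde c(a-m)$. With $\beta=\tilde cm$,
$$Y_t=X+(\beta+t)S/\sqrt\tau+Z,\qquad \beta^2=(1-\tau)P.$$
Moreover $R_m=C_0-\mathbb E\,\ell(T)$, where
$$4^{\ell(t)}=\frac{(1+P)(1+t^2)}{1+P+t^2}=1+\frac{Pt^2}{1+P+t^2}\le 1+\min\{P,t^2\}. \tag{4}$$
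The function $\ell$ is increasing and concave in $t^2$.

**Lemma I.1. Digit-wise pre-coding.** Let $(a_j)_{j\ge1}$ be a bounded sequence, and let $u>0$, $P_0\ge0$ and $\rho\in\mathbb R$ satisfy
$$P_0+\rho^2+3u\sum_{j\ge1}4^{-j}(ca_j+\rho)^2\le P. \tag{5}$$
There is a strategy with $U$ independent of $S$ such that, for every $a$ and every integer $k\ge0$, we have $r(a)\ge0$ and
$$4^{r(a)}\ge\frac{1+P_0+(ca+\rho)^2}{\frac{\pi e}{6}(1+u)\big(4^k/u+c^2\delta_k(a)\big)},\qquad \delta_k(a)=3\sum_{i\ge1}4^{-i}(a-a_{k+i})^2. \tag{6}$$
In particular, $\mathcal C\ge R_m-2$ for every $P_A$ and $m$.

*Proof:* See App. A. ∎

For the outer bounds we reveal part of the state to the receiver, as in [3, App. A]. Let $\mathsf B$ be a standard Brownian motion on $[0,1]$ with $\mathsf B(1)=S$, conditionally independent of everything else given $S$. For $0<\theta\le1$ put
$$V_\theta=\mathsf B(1-\theta^2\tau),\qquad J_\theta(t)=h(Y_t|U,V_\theta)-h(Z),\qquad K_\theta=I(U;S|V_\theta).$$

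**Lemma I.2. Genie-aided bounds.** For every strategy, $0\le J_\theta(t)\le J_1(t)$ and
$$r(t)\le\tfrac12\log\big(1+(\sqrt P+\theta|\beta+t|)^2\big)-J_\theta(t)-K_\theta, \tag{7}$$
$$J_\theta(t')\le J_\theta(t)+\tfrac12\log\big(2+\theta^2(t-t')^2\big), \tag{8}$$
$$J_\theta(t)+J_\theta(t')+K_\theta\ge\tfrac12\log\big(1+\theta^2(t-t')^2/2\big). \tag{9}$$
If $x>0$ and $\theta^2=P/(1+P+x^2)$, then $4^{\ell(x)}=1+\theta^2x^2$ and
$$\lambda(t)\ge J_\theta(t)+K_\theta-\tfrac12\log6\qquad\text{for }|t|\le x. \tag{10}$$

*Proof:* See App. B. ∎

## II. Related Results

• **The WFFD channel with a dominant fading value.** Suppose that $A$ is discrete with unit variance and mean $\mu_A$, and that $P_A(m)=Q\ge1/2$. For strong interference, [3, Th. III.3] approximates capacity by $QC_0$, with gap
$$\tfrac12\,\mathbb E\Big[\log\Big((1+\mu_A^2)\big(A^{-2}+(A-m)^{-2}\big)\Big)\Big|A\ne m\Big]+3 .$$
A version for continuous fading with $Q=\Pr[|A-\mu_A|\le1/c]\ge1/2$ is stated in [3, Th. IV.2]. We rely on neither statement. We do use [3, Lem. I.2]: capacity is non-increasing in $c$.

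• **Planar Kakeya sets.** For a fixed $U$, each state $s$ defines a line $a\mapsto x(U,s)+cas$, and good pre-coding makes these lines overlap. The pre-coder of Lem. I.1 is a dithered version of the Perron tree, in the digit form given by Keich [11].

Bounding the overlap by counting pairwise crossings is due to Córdoba [12]. Its information-theoretic counterpart is the aligned image sets argument [8], which gives upper bounds of order $\log\log P$ for bounded densities. The converse of Th. IV.4 follows this idea. Lem. IV.1 replaces the number of scales by a mutual information, in the spirit of Katz's bound for arbitrary finite sets of directions [13].

• **Real interference alignment.** The inner bound of Th. III.3 uses the monomial constellations of [9]. Similar sets are used for sum-difference exponents in [14]. The required separation comes from the following result.

**Theorem II.1. Linear forms in monomials [15].** Let $f_0=1,f_1,\dots,f_{N-1}$ be distinct monomials in $x\in\mathbb R^d$. For almost every $x$ and every $\epsilon>0$, there is $\eta>0$ such that
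$$\Big|\sum_iq_if_i(x)\Big|\ge\eta\,\|q\|_\infty^{-(N-1+\epsilon)}\qquad\text{for all }q\in\mathbb Z^N\setminus\{0\}.$$

## III. WFFD Channel with a Concentrated or Discrete Fading Distribution

### 1) A narrow interval of probability at least one half

**Theorem III.1. Approximate capacity with a universal gap.** If $\Pr[|A-m|\le1/\tilde c]\ge1/2$, then
$$R_m-2\le\mathcal C\le R_m+2 .$$

*Proof:*

• **Achievability.** This is the last claim of Lem. I.1.

• **Converse.** As in [3], [6], we pair fading values, but each pair now receives its own genie. Let $|t'|\le1<|t|=x$, and take $\theta$ as in (10). Put $y=\theta|t-t'|$, so that $\theta x\le1+y$. Then
$$4^{\ell(t)}\le1+(1+y)^2\le\tfrac72(1+y^2/2).$$
By (9) and (10),
$$\lambda(t)+\lambda(t')\ge\ell(t)-\tfrac12\log126\ge\ell(t)-\tfrac72 .$$

Let $Q=\Pr[|T|\le1]$. Average this inequality over the conditional laws of $T$ on $\{|T|>1\}$ and $\{|T|\le1\}$. Using $\lambda\ge0$, $Q\ge1-Q$, and $\ell\le1/2$ on $[-1,1]$, we get
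$$\mathbb E\lambda\ge\mathbb E[\ell\,1_{\{|T|>1\}}]-\tfrac72(1-Q)\ge\mathbb E\ell-\tfrac Q2-\tfrac72(1-Q)\ge\mathbb E\ell-2 .\qquad∎$$

*Remark III.2.* The position of the remaining mass cannot be ignored. Take $c^2=4P$ large and a symmetric unit-variance density with mass $0.5$ on $|a|\le1/c$ and mass $0.4$ on $1/c<|a|\le2/c$. Th. III.1 with $m=0$ gives $\mathcal C\ge0.45\log(1+P/5)-2$. For large $P$ this exceeds the outer bound $\frac14\log(1+P)+4$ stated in the arXiv version of [3, Th. IV.2]. That statement therefore needs a further hypothesis.

### 2) Finite support with no dominant value

**Theorem III.3. Pre-log for almost every finite support.** Fix $M\ge3$ and probabilities $p_1,\dots,p_M\in(0,1/2]$, and let $P_A(\alpha_i)=p_i$. For Lebesgue-almost every $(\alpha_1,\dots,\alpha_M)$, as $z=\min\{P,c^2\}\to\infty$,
$$\mathcal C=\tfrac12\log P-\tfrac14\log z+o(\log z).$$

*Proof:* The inner bound aligns the interference at all $M$ gains, and the converse again pairs fading values. See App. C. ∎

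Since $\tilde c^2\ge z/(1+m^2)$, all support points but at most one have $t^2$ at least a constant times $z$, whatever $m$ is. Hence
$$\sup_mR_m\le\tfrac12\log P-\tfrac12(1-\max_ip_i)\log z+O(1).$$
When $\max_ip_i<1/2$, capacity exceeds this by a multiple of $\log z$. Thus the threshold $1/2$ in Th. III.1 cannot be lowered, even with a larger constant. Below it, some regularity of the remaining mass is needed.

## IV. WFFD Channel with a Continuous Fading Component

For $\alpha>0$, let $\Delta_\alpha(b)=\alpha^{-1}(1-|b|/\alpha)^+$ be the triangular density on $[-\alpha,\alpha]$.

**Lemma IV.1. Adding a dependent variable with a random gain.** Let $(W,S)$ be any real random variables with a joint density, such that $h(S+bW)$ is finite for all $b\in\mathbb R$. For every $\alpha>0$,
$$\int\Delta_\alpha(b)\,2^{\,h(S)-h(S+bW)}\,db\le e\,\big(1+I(W;S)\ln2\big). \tag{11}$$

*Proof:* See App. D. ∎

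We apply the lemma with $W$ equal to the output at the reference gain. It then shows that gaining $g$ bits on the spread part costs on the order of $2^g$ bits on the narrow interval.

**Theorem IV.2. Outer bound for any narrow mass.** Consider a decomposition (3). Let
$$D_{\rm u}=\inf_\nu\mathrm{KL}(P_{\rm s}\|\nu),$$
where $\nu$ ranges over the densities that are symmetric and unimodal about $m$. If $D_{\rm u}<\infty$, then
$$\mathcal C\le R_m+\log\min\Big\{\frac1Q,\ 1+C_0-R_m\Big\}+(1-Q)D_{\rm u}+7. \tag{12}$$

*Proof:* Fix a strategy and let $J=J_1(0)$.

• **The gain is logarithmic in $J$.** Fix $x>0$ and take $\theta$ as in (10). Let $W$ be the output at $t=0$ and $\hat S=S/\sqrt\tau$, so that $Y_t=W+t\hat S$. Given $(U,V_\theta)$, the pair $(W,\hat S)$ almost surely satisfies the hypotheses of Lem. IV.1, because $K_\theta<\infty$ and $W$ contains independent Gaussian noise. Also
$$h(\hat S|U,V_\theta)-h(\hat S+W/t\,|U,V_\theta)=\log(\theta|t|)-K_\theta-J_\theta(t),$$
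$$I(W;\hat S|U,V_\theta)=J_\theta(0)\le J .$$

Apply (11) conditionally with $\alpha=3/x$, average by Jensen's inequality, and substitute $b=1/t$. Keeping only the shell $\mathcal S_x=\{x/2\le|t|\le x\}$ gives
$$\theta\int_{\mathcal S_x}\frac{x}{3|t|}\Big(1-\frac{x}{3|t|}\Big)2^{-K_\theta-J_\theta(t)}\,dt\le e(1+J\ln2).$$
The weight in this integral is at least $2/9$. By (10) and $\frac92e\sqrt6<30$,
$$\theta\int_{\mathcal S_x}2^{-\lambda(t)}dt\le30+21J .$$

The shell has length $x$, and on it $2^{\ell}\le1+\theta x$ and $2^{-\lambda}\le1$. So the average of $2^{\ell-\lambda}$ over $\mathcal S_x$ is at most $31+21J$. A centered interval is a union of such shells, and a symmetric unimodal density is a mixture of uniform densities on centered intervals. Hence $\int2^{\ell-\lambda}d\nu\le31+21J$ for every admissible $\nu$. The Donsker-Varadhan inequality yields
$$\mathbb E_{\rm s}[\ell-\lambda]\le\log(31+21J)+D_{\rm u}. \tag{13}$$

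• **The cost is linear in $J$.** We claim that, for every $t$,
$$J\le\lambda(t)+\ell(t)+\log6. \tag{14}$$
If $t^2\le1+P$, then $1+(2\sqrt P+|t|)^2\le9(1+P)$, so (7) gives $J_1(t)\le\lambda(t)+\log3$. Also $2+t^2\le4\cdot4^{\ell(t)}$ by (4), so (8) gives $J\le J_1(t)+\ell(t)+1$.

If $t^2>1+P$, then $4^{\ell(t)}\ge1+P/2$. The Gaussian entropy bound gives $J\le\frac12\log(1+4P)\le\ell(t)+\frac32$. This proves (14).

• **Combining the bounds.** Let $\Gamma=\mathbb Er-R_m=\mathbb E[\ell-\lambda]$. Suppose that $Q>0$ and put $\Lambda=\mathbb E_{\rm n}\lambda$. Averaging (14) over $P_{\rm n}$ gives $31+21J\le96+21\Lambda$. Moreover,
$$\log(96+21\Lambda)\le\log\tfrac{96}Q+\log(1+Q\Lambda/4)\le\log\tfrac{96}Q+Q\Lambda .$$
By (13),
$$\Gamma\le Q\big(\tfrac12-\Lambda\big)+(1-Q)\big(\log\tfrac{96}Q+Q\Lambda+D_{\rm u}\big)\le\log\tfrac{96}Q+(1-Q)D_{\rm u}.$$

For the other term of the minimum, let $L=\mathbb E\ell=C_0-R_m$. We may assume $\Gamma\ge0$, that is, $\mathbb E\lambda\le L$. Averaging (14) over $P_A$ gives $J\le2L+\log6$, so $31+21J\le96(1+L)$. Since $\ell-\lambda\le1/2$ on the narrow interval, (13) gives
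$$\Gamma\le\log\big(96(1+L)\big)+(1-Q)D_{\rm u}.$$
Finally, $\log96<7$. ∎

If $P_{\rm s}$ has a density that is unimodal about $m$, then taking its symmetrization as $\nu$ shows that $D_{\rm u}\le1$. For all such laws,
$$R_m-2\le\mathcal C\le R_m+\log(1/Q)+8 .$$
The next theorem is the main result. It shows in particular that the logarithmic term in (12) is attained, up to a constant, when $P_{\rm s}$ is Gaussian with mean $m$.

**Theorem IV.3. Approximate capacity for any narrow mass.** Consider a decomposition (3), with any $Q\in[0,1]$, in which $P_{\rm s}$ has a density of finite differential entropy. Let
$$\sigma^2=\tilde c^2\,\mathbb E_{\rm s}(A-m)^2,\qquad D=\tfrac12\log\big(2\pi e\,\mathbb E_{\rm s}(A-m)^2\big)-h(P_{\rm s}),$$
and
$$\hat C=\frac Q2\log(1+P)+\frac{1-Q}2\log\Big(1+\frac P{1+\sigma^2}\Big)+\log\min\Big\{\frac1Q,\ \log\big(2+\min\{P,\sigma^2\}\big)\Big\}.$$
Then
$$\hat C-2D-13\le\mathcal C\le\hat C+2D+10 . \tag{15}$$
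The inner bound needs only causal state knowledge.

*Proof:* The inner bound pre-codes the leading digits of the state against $m$, and the next $n$ digits against gains that sweep the real line. This gains about $\log n$ bits on the spread part and loses at most $2n$ bits on the narrow part. The converse follows from Th. IV.2. See App. E. ∎

When $\sigma^2\ge P$, the middle term of $\hat C$ is at most $1/2$. The rule of [3], that capacity is about $Q$ times the AWGN capacity, thus extends to every $Q$ for these distributions, with the correction $\log\min\{1/Q,\log(2+P)\}$.

As examples, take $Q=0$ and $m=\mathbb EA$. Then $D=0$ for Gaussian fading of any mean, $D<0.08$ for Rayleigh fading and $D<0.26$ for uniform fading. So (15) gives their approximate capacity for all $P$ and $c$. At high powers the gap can be made much smaller.

**Theorem IV.4. High-power capacity to within 0.265 bits.** Fix a fading density of finite differential entropy. Let $z=\min\{P,c^2\}$ and
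$$\Phi(\gamma)=\sup_{|\varrho|\le1}\tfrac12\,\mathbb E\log(A^2+2\varrho\gamma A+\gamma^2),\qquad R^*=\Phi\Big(\frac{\sqrt{1+P}}c\Big)-h(A)+\log\ln z .$$
As $z\to\infty$, uniformly in the ratio $P/c^2$,
$$R^*-G-o(1)\le\mathcal C\le R^*+o(1),$$
where
$$G=\tfrac12\log\Big(\frac{\pi e}6\cdot\frac{19}{36}\cdot(2\ln2)^2\Big)<0.265 .$$
The inner bound needs only causal state knowledge.

*Proof:* The digits are pre-coded against approximate quantiles of the fading. See App. F. ∎

When $P\to\infty$ and $c^2/P\to\infty$, we have $R^*=\log\ln P+\mathbb E\log|A|-h(A)+o(1)$. The constant is approximately $-2.96$ for zero-mean Gaussian, $-1.28$ for Rayleigh and $-2.44$ for zero-mean uniform fading.

### Discussion

It is suggested in [3] that, for zero-mean continuous fading, state knowledge brings no substantial advantage as $c$ grows. Without state knowledge, capacity is $\frac12\mathbb E\log(1+P/(1+c^2A^2))$, which vanishes in the regime just considered. For densities of finite entropy, the suggestion is therefore correct for the pre-log but not to within a constant.

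The constants in (15) are not optimized, and at practical powers they exceed the new term. The exact constant inside the window of Th. IV.4 is not determined here. Neither is the approximate capacity for a general singular $P_{\rm s}$ with $Q<1/2$.

## V. Conclusions

When a narrow interval carries half of the fading probability, pre-coding against a single gain is within a universal constant of capacity. Below one half, the answer depends on the remaining mass. If that mass has a density of finite entropy, digit-wise pre-coding is approximately optimal, and its gain is the logarithm of the smaller of $1/Q$ and the number of available digits. If instead the fading has a generic finite support with all masses below one half, alignment gains a positive multiple of $\log\min\{P,c^2\}$.

## Appendix A: Proof of Lem. I.1

Let $U=(U_0,\Xi)$, where $U_0\sim\mathcal N(0,P_0)$, $\Xi$ is uniform on $[0,1)$, and $U_0,\Xi,S$ are independent. Put $d=\sqrt{12u}$. Let $B_1,B_2,\dots$ be the binary digits of the fractional part of $S/d+\Xi$. They are i.i.d. fair bits, independent of $(S,U_0)$. Send
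$$X=U_0+\rho S-d\sum_{j\ge1}(ca_j+\rho)(B_j-\tfrac12)2^{-j}.$$
Its power is the left side of (5), and $r(a)=I(U;Y_a)\ge0$. Conditioning on the digits gives
$$h(Y_a)\ge\tfrac12\log2\pi e\big(1+P_0+(ca+\rho)^2\big).$$

Let $N_k=\lfloor2^k(S/d+\Xi)\rfloor$. Up to an additive function of $(U,N_k)$, the output $Y_a$ equals
$$Z+cd\sum_{j>k}(a-a_j)(B_j-\tfrac12)2^{-j},$$
which has variance $1+u4^{-k}c^2\delta_k(a)$. Hence
$$h(Y_a|U)\le H(N_k|\Xi)+\tfrac12\log2\pi e\big(1+u4^{-k}c^2\delta_k(a)\big).$$

The probability $\Pr[N_k=j|\Xi=\xi]$ equals the density of $2^kS/d+\Xi$ at $j+1-2^k\xi$. This gives the identity of [16],
$$H(N_k|\Xi)=h(2^kS/d+\Xi)\le\tfrac12\log\Big(\frac{\pi e}6(1+4^k/u)\Big).$$
Combining the three bounds and using $1+u4^{-k}\le1+u$ proves (6).

For the last claim take $a_j=m$, $\rho=0$, $P_0=P/2$, $u=\tau/2$ and $k=0$. Condition (5) holds since $\beta^2\le P$. From $(\beta+t)^2\ge\beta^2/2-t^2$,
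$$\tau P/2+(\beta+t)^2\ge P/2-t^2. \tag{16}$$
Multiplying the numerator and denominator of (6) by $\tau$ gives $P/2-t^2\le2.2\,(2+t^2)\,4^{r}$. As $4^r\ge1$, it follows that $1+P/(1+t^2)\le10\cdot4^r$. Hence $\mathbb Er\ge R_m-2$. ∎

## Appendix B: Proof of Lem. I.2

Write $V=V_\theta$. Then $(S-V)/\sqrt\tau\sim\mathcal N(0,\theta^2)$ is independent of $V$, and $J_\theta(t)=I(S;Y_t|U,V)\ge0$. The Markov chain $V_1-V_\theta-(U,S,Z)$ gives $J_\theta\le J_1$.

Since $I(U;S)=I(U;S,V)$,
$$r(t)\le I(U;Y_t,V)-I(U;S,V)=h(Y_t|V)-h(Z)-J_\theta(t)-K_\theta .$$
Bounding $h(Y_t|V)$ by the Gaussian entropy of $X+(\beta+t)(S-V)/\sqrt\tau+Z$ gives (7).

Let $Y'$ be the output at $t'$ with an independent copy of the noise. Given $V$, the difference $E=Y_t-Y'$ is Gaussian with variance $2+\theta^2(t-t')^2$. Then (8) follows from
$$J_\theta(t')\le I(S;Y_t,Y'|U,V)\le J_\theta(t)+h(E|V)-h(Z).$$
Inequality (9) follows from
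$$J_\theta(t)+J_\theta(t')\ge I(S;Y_t,Y'|U,V)\ge I(S;E|U,V)\ge I(S;E|V)-K_\theta .$$

For the stated $\theta$ and $|t|\le x$, we have $\theta|\beta+t|\le\theta(\sqrt P+x)\le\sqrt{2P}$. Since $(1+\sqrt2)^2<6$, (7) implies (10). The formula for $\ell(x)$ is (4). ∎

## Appendix C: Proof of Th. III.3

Here $O(1)$ terms do not depend on $P$ or $c$. We may assume that the $\alpha_i$ are distinct and non-zero.

• **Achievability.** Put
$$\xi=\frac{\alpha_3-\alpha_1}{\alpha_3-\alpha_2},\qquad \gamma_i=\xi\,\frac{\alpha_i-\alpha_2}{\alpha_i-\alpha_1}\quad(i\ge3),$$
so that $\gamma_3=1$. For fixed $\alpha_1,\alpha_2$, the map from $(\alpha_3,\dots,\alpha_M)$ to $(\xi,\gamma_4,\dots,\gamma_M)$ is a diffeomorphism off a null set. So Th. II.1 applies at this point for almost every support.

Fix an integer $d\ge1$ and $\epsilon>0$. Consider the $n=d^{M-3}$ monomials in $\gamma_4,\dots,\gamma_M$ with all exponents below $d$. Let $G_1,G_2$ be independent linear combinations of them, with i.i.d. coefficients uniform on $\{0,\dots,H-1\}$. With $\omega=H^{2n-1+\epsilon}$, the $H^{2n}$ values of $\omega(G_1+\xi G_2)$ are $\eta$-separated.

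Take independent $U_0\sim\mathcal N(0,P/2)$ and $Z'$ uniform on $[0,\eta)$. Set $U=(U_0,U_1)$, where
$$U_1=cS-\omega(G_1+\xi G_2)+Z',\qquad X=U_0-\omega(\alpha_1G_1+\alpha_2\xi G_2).$$
Let $H=\lfloor\epsilon_0z^{1/(4n+2\epsilon)}\rfloor$, with $\epsilon_0$ so small that both terms containing $\omega$ are bounded by $\sqrt{z/2}$. The power constraint holds, and
$$I(U;S)=h(U_1)-h(U_1|S)\le\log c-2n\log H+O(1).$$

Next,
$$Y_{\alpha_i}-U_0-\alpha_iU_1=\omega\big[(\alpha_i-\alpha_1)G_1+(\alpha_i-\alpha_2)\xi G_2\big]+Z-\alpha_iZ' .$$
The bracket is a fixed multiple of $G_2$, of $G_1$, or of $G_1+\gamma_iG_2$. It therefore takes at most $(2H)^{n'}$ values, where $n'=(d+1)^{M-3}$. So $h(Y_{\alpha_i}|U)\le n'\log H+O(1)$.

Conditioning on $(G_1,G_2)$ gives $h(Y_{\alpha_i})\ge\frac12\log\max\{P,c^2\}-O(1)$. Thus
$$r(\alpha_i)\ge\tfrac12\log\frac Pz+\frac{2n-n'}{4n+2\epsilon}\log z-O(1).$$
The fraction tends to $1/4$ as $d\to\infty$ and $\epsilon\to0$.

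• **Converse.** Use (7) and (9) with $m=0$ and $\theta=\sqrt z/c$. For $i\ne j$ they give $\lambda(\alpha_i)+\lambda(\alpha_j)\ge\Lambda$, where $\Lambda=\frac12\log z-O(1)$.

At most one loss is below $\Lambda/2$. If it falls short by $y$, all the others exceed $\Lambda/2$ by at least $y$. Since its probability is at most $1/2$, we get $\mathbb E\lambda\ge\Lambda/2$. ∎

## Appendix D: Proof of Lem. IV.1

Let $p(s)$ and $p(w|s)$ be the densities of $S$ and of $W$ given $S$.

• **Reduction to pairs.** Write $s'\prec s$ if $(p(s'),s')$ precedes $(p(s),s)$ lexicographically. Fix $b\neq0$, let $f_b$ be the density of $Y=S+bW$, and put
$$f_b(y;s)=\int_{s'\prec s}p(s')\,p\Big(\frac{y-s'}b\Big|s'\Big)\frac{ds'}{|b|}.$$
The ratio $f_b(Y;S)/f_b(Y)$ is the quantile of $S$, for the order $\prec$, in its atomless conditional law given $Y$. By exchangeability of conditionally independent copies, its $j$-th moment is $1/(j+1)$. So it is uniform on $[0,1]$, and its logarithm has mean $-\log e$. By Jensen's inequality,
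$$2^{h(S)-h(Y)}\le e\,\mathbb E\big[f_b(Y;S)/p(S)\big].$$

The substitution $w'=w+(s-s')/b$ gives
$$\int\Delta_\alpha(b)f_b(s+bw;s)\,db=\int_{s'\prec s}p(s')\int\Delta_{\alpha|w-w'|}(s-s')\,p(w'|s')\,dw'\,ds'.$$
Let $\mathcal B_k=\{(w,w'):\alpha|w-w'|\le2^k\}$. On $\mathcal B_k\setminus\mathcal B_{k-1}$ we have $\Delta_{\alpha|w-w'|}\le2\Delta_{2^k}$. Symmetrizing in $(s,s')$ cancels this factor $2$. So the left side of (11) is at most $e\sum_{k\in\mathbb Z}\Pi_k$, where
$$\Pi_k=\iint\min\{p(s),p(s')\}\,\Delta_{2^k}(s-s')\,\big(P_{W|s}\otimes P_{W|s'}\big)(\mathcal B_k\setminus\mathcal B_{k-1})\,ds\,ds' .$$

• **A martingale.** Fix an integer $N\ge1$. Given $(W,S)$, let $H$ be uniform on $[0,p(S)]$. Let $\Xi$ be independent and uniform on $[0,2^N)$. For $k\le N$, let $\mu_k$ be the conditional law of $W$ given
$$F_k=\big(H,\ \Xi,\ \lfloor(S+\Xi)/2^k\rfloor\big).$$
Since $F_{k-1}$ determines $F_k$, we have $\mathbb E[\mu_{k-1}|F_k]=\mu_k$.

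Given $F_k$, the variable $S$ is uniform on the intersection of $\{p>H\}$ with a cell of length $2^k$. This set has measure at most $2^k$. Two points $s,s'$ share a cell with probability $2^k\Delta_{2^k}(s-s')$. Integrating over $H$ and $\Xi$, two copies $S,S'$ that are conditionally independent given $F_k$ have joint density at least
$$\min\{p(s),p(s')\}\,\Delta_{2^k}(s-s').$$
As $W$ is conditionally independent of $F_k$ given $S$, it follows that
$$\Pi_k\le\mathbb E\,\mu_k^{\otimes2}(\mathcal B_k)-\mathbb E\,\mu_k^{\otimes2}(\mathcal B_{k-1}).$$

• **Telescoping.** By the martingale property, the right side equals
$$\Big[\mathbb E\,\mu_k^{\otimes2}(\mathcal B_k)-\mathbb E\,\mu_{k-1}^{\otimes2}(\mathcal B_{k-1})\Big]+\mathbb E\,(\mu_{k-1}-\mu_k)^{\otimes2}(\mathcal B_{k-1}).$$
The brackets sum to at most $1$ over $|k|\le N$.

The positive and negative parts of $\mu_{k-1}-\mu_k$ each have mass $v$, the total variation distance. By Pinsker's inequality,
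$$(\mu_{k-1}-\mu_k)^{\otimes2}(\mathcal B_{k-1})\le2v^2\le\mathrm{KL}(\mu_{k-1}\|\mu_k)\ln2 .$$
This divergence has mean $I(W;F_{k-1}|F_k)$. By the chain rule, these means sum to at most $I(W;S,H,\Xi)=I(W;S)$. Hence $\sum_{|k|\le N}\Pi_k\le1+I(W;S)\ln2$. Letting $N\to\infty$ proves (11). ∎

## Appendix E: Proof of Th. IV.3

In this appendix $z=\min\{P,\sigma^2\}$ and $\kappa=\min\{1/Q,\log(2+z)\}$, so that
$$\hat C=C_0-(1-Q)\ell(\sigma)+\log\kappa .$$
By (4) and concavity,
$$C_0-R_m\le Q/2+(1-Q)\ell(\sigma)\le\tfrac12\log(2+z). \tag{17}$$

Under $P_{\rm s}$, the variable $N=T/\sigma$ has $\mathbb E_{\rm s}N^2=1$ and $\mathrm{KL}(P_N\|\varphi)=D$. For $b\in\mathbb R$ let $\zeta_b=\mathbb E_{\rm s}\log^+(1/|N+b|)$. Let $\nu_b$ be the density proportional to $\varphi(x)\max\{1,|x+b|^{-1/2}\}$. Its normalizing constant is at most $1+2/\sqrt{2\pi}<2$, so
$$0\le\mathrm{KL}(P_N\|\nu_b)\le D-\zeta_b/2+1 .$$
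Since $\nu_0$ is symmetric and unimodal,
$$\zeta_b\le2D+2,\qquad \zeta_0+D_{\rm u}\le2D+2. \tag{18}$$

• **Achievability.** If $\kappa\le32$, then Lem. I.1 and (17) give $\mathcal C\ge\hat C-7.5$. Assume $\kappa>32$ and let $n=\lfloor\kappa/5\rfloor$. Then
$$n\ge6,\qquad n\ge\kappa/6,\qquad Qn\le1/5,\qquad 4^n\le\sqrt z .$$
Let $n_0$ be the integer with $4\sigma/n<2^{n_0+n}\le8\sigma/n$. It is non-negative because $n2^n\le4^n\le\sigma$.

The map $\psi(x)=x/(1-|x|)$ sends $(-1,1)$ onto $\mathbb R$ and satisfies
$$|\psi(x)-\psi(x')|\le\frac{|x-x'|}{(1-|x|)(1-|x'|)}\le|x-x'|\Big(1+\frac{|x-x'|}{1-|x'|}\Big)(1+|\psi(x)|)^2. \tag{19}$$
Put $x_j=-1+(2\min\{j,n\}-1)/n$ for $j\ge1$. Choose the gains $a_j$ so that $t_j=\tilde c(a_j-m)$ satisfies
$$t_j=0\quad(j\le n_0),\qquad t_{n_0+j}=\sigma\psi(x_j)\quad(j\ge1).$$
Since $|t_j|\le n\sigma$,
$$w:=\Big(3\sum_j4^{-j}t_j^2\Big)^{1/2}\le2^{-n_0}n\sigma\le n^22^n/4\le4^n/4\le\sqrt P/4 .$$

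Apply Lem. I.1 with $\rho=0$, $P_0=P/2$ and $u=\tau/4$. The left side of (5) is at most $P/2+(|\beta|+w)^2/4\le P$. For every $k\ge0$ we obtain
$$4^{r(t)}\ge\frac{\tau P/2+(\beta+t)^2}{1.8\,\big(4^{k+1}+3\sum_{i\ge1}4^{-i}(t-t_{k+i})^2\big)}. \tag{20}$$

*Narrow part.* For $|t|\le1$ take $k=0$. By (16), (20) and $r\ge0$,
$$1+P\le\big[3+3.6\big(4+(1+w)^2\big)\big]4^{r(t)}\le16^n\,4^{r(t)} .$$
Thus $r(t)\ge C_0-2n$.

*Spread part.* Write $t=\sigma\psi(x)$. Choose $j\le n$ with $|x-x_j|\le1/n$ and take $k=n_0+j-1$. Then $4^{k+1}\le64\sigma^2/n^2$. Since $|x-x_{j+i-1}|\le(2i-1)/n$ and $1-|x_{j+i-1}|\ge1/n$, (19) gives
$$|t-t_{k+i}|\le\frac\sigma n\,2i(2i-1)\,(1+|t|/\sigma)^2 .$$
We have $3\sum_i4^{-i}(2i)^2(2i-1)^2=4208/27<156$ and $1.8(64+156)<400$. Therefore
$$r(t)\ge\tfrac12\log\big(\tau P/2+(\beta+t)^2\big)-\log\frac{20\sigma}n-2\log(1+|t|/\sigma). \tag{21}$$
Under $P_{\rm s}$, the mean of $2\log(1+|N|)$ is at most $2$.

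For the first term of (21) let $b=\beta/\sigma$. The inequality $\sqrt{1+b^2}\le(\sqrt2+|N|)\max\{1,|N+b|\}$ and (18) give
$$\mathbb E_{\rm s}\log|N+b|\ge\tfrac12\log(1+b^2)-\log(1+\sqrt2)-\zeta_b\ge\tfrac12\log(1+b^2)-2D-\log10 .$$
The function $y\mapsto\log(\tau P/2+4^y)$ is convex and increasing, and $\tau P+\beta^2=P$. So the first term of (21) has mean at least $\frac12\log(P+\sigma^2)-2D-\log10$. With $n\ge\kappa/6$,
$$\mathbb E_{\rm s}r\ge\tfrac12\log(1+P/\sigma^2)+\log\kappa-2D-\log4800 .$$

Adding the two parts,
$$\mathcal C\ge\hat C-2Qn-Q\log\kappa-2D-\log4800\ge\hat C-2D-13,$$
because $2Qn\le0.4$, $Q\log\kappa\le(\log\kappa)/\kappa\le5/32$ and $\log4800<12.3$.

• **Converse.** By (4), $\ell(\sigma)-\ell(t)\le\log^+(\sigma/|t|)$. Hence
$$R_m\le C_0-(1-Q)\ell(\sigma)+(1-Q)\zeta_0 .$$
By (17), the minimum in (12) is at most $2\kappa$. Th. IV.2 and (18) now give $\mathcal C\le\hat C+2D+10$. ∎

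## Appendix F: Proof of Th. IV.4

Let $f$ be the density of $A$ and $\gamma=\sqrt{1+P}/c$. Fix a small $\epsilon>0$. In both parts we first let $z\to\infty$ and then $\epsilon\to0$.

• **Achievability.** The variable $\psi^{-1}(A)$ has finite entropy on $(-1,1)$. Average its density over a fine dyadic partition, and mix the result with the uniform density with weight $\epsilon$. This gives a positive step density. Let $q$ be its image under $\psi$, with distribution function $F$. The entropies of the dyadic averages converge to that of $\psi^{-1}(A)$, so a fine enough partition gives
$$\mathbb E\log q(A)\ge-h(A)-O(\epsilon).$$

Choose $\varrho\in[-1,1]$ that attains $\Phi(\gamma)$ to within $\epsilon$. In Lem. I.1 take
$$n=\Big\lfloor\frac{1-\epsilon}2\log z\Big\rfloor,\qquad a_j=F^{-1}\Big(\frac{\min\{j,n\}-1/2}n\Big),\qquad u=\frac z{c^2n^3},$$
$$\rho=(1-\epsilon)\varrho\sqrt{1+P},\qquad P_0=(1-\epsilon)P-\rho^2 .$$
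For large $z$ we have $P_0\ge0$. Since $|a_j|=O(n)$, the last term on the left of (5) is $O(P/n)$, so (5) holds. The numerator of (6) is at least $(1-\epsilon)c^2(a^2+2\varrho\gamma a+\gamma^2)$.

Given $a$, write $nF(a)-5/6=k+v$ with $k$ an integer and $|v|\le1/2$, and then clip $k$ to $[0,n]$. For fixed $a,i$ and large $n$,
$$F(a_{k+i})-F(a)=(i-4/3-v)/n .$$
At continuity points of $q$ this gives $nq(a)(a_{k+i}-a)=i-4/3-v+o(1)$.

The step density is bounded above and below. Hence $|\psi^{-1}(a)-\psi^{-1}(a_{k+i})|=O(i/n)$, and $1-|\psi^{-1}(a_{k+i})|$ is at least a constant times $1/n$. By (19), uniformly in $a$, $i$ and $n$,
$$n|a-a_{k+i}|=O\big(i^2(1+|a|)^2\big).$$

The weights $3\cdot4^{-i}$ form a distribution with mean $4/3$ and variance $4/9$. Also $4^k/(uc^2)\le n^3z^{-\epsilon}=o(n^{-2})$. So, for almost every $a$,
$$E_n(a):=n^2q(a)^2\big(\delta_k(a)+n^3z^{-\epsilon}\big)=\tfrac49+v^2+o(1),$$
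and $E_n(a)=O((1+|a|)^4)$.

Since $F(A)$ has a density, the Riemann-Lebesgue lemma shows that $v$ is asymptotically uniform. Thus $\mathbb Ev^2\to1/12$. The reverse Fatou lemma and Jensen's inequality give $\limsup\mathbb E\log E_n(A)\le\log\frac{19}{36}$. By (6) and $u\le n^{-3}$,
$$\mathcal C\ge\Phi(\gamma)-h(A)+\log n-\tfrac12\log\Big(\frac{\pi e}6\cdot\frac{19}{36}\Big)-O(\epsilon)-o(1).$$
The inner bound follows from $\log n=\log\ln z-\log(2\ln2)-O(\epsilon)-o(1)$.

• **Converse.** By (18), $\mathbb E\log|A|$ is finite. Moreover,
$$\mathbb E\log|A|\le\Phi(\gamma)\le\mathbb E\log(|A|+\gamma).$$
Replacing $c$ by $\min\{c,\sqrt P/\epsilon\}$ does not decrease capacity and leaves $z$ unchanged. For $P\ge1$ it raises $\Phi$ by at most $\mathbb E\log(1+2\epsilon/|A|)$, which vanishes with $\epsilon$. We may therefore assume $c\le\sqrt z/\epsilon$.

For any strategy, with $Y=Y_A$, the chain rule gives
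$$\mathbb Er(A)=\big[h(Y|A)-h(S)\big]+\big[h(S|U,Y,A)-h(Z)\big].$$
By the Gaussian entropy bound with $\varrho=\mathbb E[XS]/\sqrt{1+P}$, the first bracket is at most $\log c+\Phi(\gamma)$.

For the second bracket, use the test density
$$s\mapsto\varphi\big(Y-x(U,s)-cAs\big)e^{-\epsilon|s|}/M,$$
where $M=M(U,Y,A)$ is the normalizing constant. It bounds the bracket by $\mathbb E\log M+O(\epsilon)$. By Jensen's inequality,
$$\mathbb E\log M\le-h(A)+O(\epsilon)+\log\mathbb E\big[Me^{-\epsilon|A|}/f(A)\big].$$

Since $A$ is independent of $(U,S,Z)$, the last expectation is at most
$$\mathbb E\iint\varphi\big(Z+X-x(U,s)+ca(S-s)\big)e^{-\epsilon|a|-\epsilon|s|}\,da\,ds\le\mathbb E\int\min\Big\{\frac1{c|S-s|},\frac1\epsilon\Big\}e^{-\epsilon|s|}ds .$$
The range $|S-s|\le1/\epsilon$ contributes at most $\frac2c(1+\ln(c/\epsilon^2))$, and its complement at most $2/c$. As $c\le\sqrt z/\epsilon$, the total is at most $\frac1c(\ln z+4+6\ln(1/\epsilon))$. Hence
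$$\mathcal C\le\Phi(\gamma)-h(A)+\log\big(\ln z+4+6\ln(1/\epsilon)\big)+O(\epsilon),$$
which proves the outer bound. ∎
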